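# Six Coefficients Determine a Corner: Jump Detection by Local Quadratic Kernel Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local quadratic fit to a regression surface has six coefficients. An ideal two-level corner has six parameters: its vertex, the directions of its sides, and its two levels. We ask whether the coefficients determine the corner. For the uniform and Epanechnikov kernels on a disc, we prove that they do in the noise-free continuous problem, for every opening angle and every position of the corner relative to the window. Among radial kernels that are continuous on the closed disc and positive inside it, only those proportional to $(1-|z|^2)^\gamma$ can have this property. Exponents other than 0 and 1 are left open. The first result leads to a zero-crossing detector whose Hausdorff error is of smaller order than the bandwidth, under sub-Gaussian noise, for disjoint piecewise smooth jump curves with corners but no cusps. Zero-crossings of the estimated Laplacian do not achieve this.

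**Key Words:** Corner; Edge detection; Identifiability; Jump location curves; Local polynomial regression; Shape from moments; Zero-crossing.

## 1 Introduction

Outlines of objects often have corners, and derivative-based edge detectors are known to distort them. Under Gaussian smoothing, the zero set of the Laplacian passes through the vertex of a corner but bulges away from its sides (Berzins 1984, Deriche and Giraudon 1993). Other derivatives can be used, such as the second derivative along the gradient (Haralick 1984), or its sum with the Laplacian, which reduces the bias at smoothly curved edges (Verbeek and van Vliet 1994).

In the statistical literature, Sun and Qiu (2007) detect jump location curves (JLCs) by fitting a quadratic surface in a disc around each design point. Their criterion combines two functions of the six fitted coefficients, the gradient magnitude and the Laplacian. It does not use the trace-free part of the fitted Hessian. This raises the question of whether corners are lost by the smoothing, or only by the way its output is summarized.

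In the image processing literature, a straight step is recovered from moments of order at most two (Ghosal and Mehrotra 1993). Moments also give properties of a corner from a window centered on it (Ghosal and Mehrotra 1997, Rosin 1999). Baker, Nayar and Murase (1998) fit parametric features, including corners, by a numerical search in a low-dimensional subspace.

There are also uniqueness theorems. A convex $m$-gon is determined by its complex moments up to order $2m-3$ (Milanfar *et al.* 1995). When the two levels are known, a set $\{q>0\}$ with $q$ quadratic is determined by its moments of order at most two; see Hörrmann and Kousholt (2016) and the references there. A single sector is in general not such a set. Sarkar and Baichoo (2026) identify blurred junctions of thin rays from a sufficiently fine grid of cell probabilities. We know of no result that identifies a corner with unknown vertex and unknown levels from the minimal number of linear measurements.

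In this paper, we show that the six coefficients of one noise-free fit suffice when the kernel is uniform or Epanechnikov. The vertex may even lie outside the window. The answer depends on the kernel. For the modified Gaussian kernel in Sun and Qiu's numerical studies, the coefficients do not even determine on which side of the jump the center of the window lies.

Section 2 introduces corner models and the detector. Section 3 states the results, Section 4 gives an example, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Corner Recovery by Local Quadratic Kernel Smoothing

Suppose that we observe
$$Z_{ij}=g(\mathbf x_{ij})+\varepsilon_{ij},\qquad \mathbf x_{ij}=(i/n,j/n),\quad i,j=1,\dots,n.$$
Let $B$ be the open unit disc. We call a kernel $K$ *admissible* if it is a radial density that is continuous on $\overline B$, positive on $B$, and zero elsewhere. Write $K_\gamma$ for the admissible kernel proportional to $(1-|z|^2)^\gamma$, $\gamma\ge0$. Thus $K_0$ is uniform and $K_1$ is Epanechnikov.

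For a bandwidth $h=h_n$ and a design point $\mathbf x\in[h,1-h]^2$, let $\widehat\Theta(\mathbf x)\in\mathbb R^6$ be the coefficient vector of the quadratic $q$ minimizing
$$\sum_{i,j}\{Z_{ij}-q(z_{ij})\}^2K(z_{ij}),\qquad z_{ij}=(\mathbf x_{ij}-\mathbf x)/h.$$
The gradient magnitude and Laplacian of Sun and Qiu (2007) are $M=|\nabla q(0)|/h$ and $L=\nabla^2q/h^2$. For a bounded function $f$ on $B$, let $\Theta(f)$ be the coefficient vector of the quadratic minimizing $\int(f-q)^2K$. Knowing $\Theta(f)$ is equivalent to knowing $\int qfK$ for all quadratics $q$.

### 2.1 Corner models

A *sector* is an open convex angular region with opening angle $\theta\in(0,\pi]$ and vertex anywhere in the plane. A *corner model* is a function on $B$ of the form
$$f=\alpha+\beta1_A,\qquad \alpha,\beta\in\mathbb R,\quad A\text{ a sector}.$$
Functions equal almost everywhere are identified. Reflex corners are included by changing the sign of $\beta$.

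A sector is *proper* if $\theta<\pi$ and both of its sides meet $B$. Every corner model is a constant, a straight step, or a model with $\beta\ne0$ and $A$ proper.

For $\eta>0$, let $\mathcal F_\eta$ be the set of corner models with $|\alpha|,|\beta|\le1/\eta$ and $\theta\ge\eta$. It is compact in $L^1(B)$. Indeed, on $B$ we can write $A=\bigcap_{i=1,2}\{z\cdot n_i>p_i\}$ with $|n_i|=1$, $|p_i|\le1$ and $n_1\cdot n_2\ge-\cos\eta$.

### 2.2 A jump detection procedure

We keep the thresholding and zero-crossing steps of Sun and Qiu (2007), but replace the sign of $L$ by a sign computed from all six coefficients. The matching step follows the idea of Baker *et al.* (1998).

**Corner-Adapted Detection Procedure**

- At each design point, choose $\widehat f_{ij}\in\mathcal F_\eta$ minimizing $|\Theta(f)-\widehat\Theta(\mathbf x_{ij})|$.
- Put $D_{ij}=0$ if $hM(\mathbf x_{ij})\le\eta$. Otherwise put $D_{ij}=1$ if $\widehat f_{ij}(0)<\int\widehat f_{ij}K$, and $D_{ij}=-1$ if not.
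- Let $\widehat\Gamma_n$ consist of the design points whose $3\times3$ block contains both values $1$ and $-1$.

## 3 Identifiability and Statistical Properties

Our main result is the following.

**Theorem 3.1** *If $K=K_0$ or $K=K_1$, then $\Theta$ is one-to-one on the set of all corner models. In particular, the six coefficients determine the vertex, both sides and both levels of every proper corner.*

Six is the least possible number. Proper corners form a six-dimensional family, so by invariance of domain no five continuous statistics can separate them. The next theorem shows that the form of the kernel also matters.

**Theorem 3.2** *(i) If $K$ is admissible and $\Theta$ is one-to-one on corner models, then $K=K_\gamma$ for some $\gamma\ge0$.*

*(ii) Let $K$ be proportional to $e^{-|z|^2/2}-e^{-1/2}$ on $B$. Then there are two corner models with the same $\Theta$, such that the origin lies strictly on the high side of the jump in one and strictly on the low side in the other.*

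For the statistical result we make three assumptions.

- **(C1)** $g=g_0+g_11_R$, where $g_0$ and $g_1$ are continuous on $[0,1]^2$, the set $R$ is the interior of its closure, and $g_1\neq0$ on $\Gamma=\partial R$. The set $\Gamma$ is a nonempty finite union of disjoint simple closed curves in $(0,1)^2$, each piecewise $C^1$ and without cusps.
- **(C2)** The errors are independent, centered and uniformly sub-Gaussian.
- **(C3)** $h_n\to0$ and $nh_n/\sqrt{\log n}\to\infty$.

Let $d_H$ denote the Hausdorff distance.

**Theorem 3.3** *Assume (C1)–(C3).*

*(i) If $K=K_0$ or $K_1$, there is $\eta_0>0$, depending on $g$, such that for every fixed $\eta\in(0,\eta_0]$ we have $d_H(\widehat\Gamma_n,\Gamma)/h_n\to0$ almost surely.*

*(ii) Let $K$ be any admissible kernel, and suppose that $\Gamma$ has a corner. If $\widetilde\Gamma_n$ contains only design points whose $3\times3$ block contains both signs of $L$, then $\liminf d_H(\widetilde\Gamma_n,\Gamma)/h_n>0$ almost surely.*

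Part (ii) is a local-polynomial form of Berzins' observation. It shows that the $o(h_n)$ conclusion in Theorem 3.1 of Sun and Qiu (2007) requires corners to be excluded. Part (i) restores that conclusion at corners, using the same smoothing step with $K_0$ or $K_1$. We make no claim about minimax rates.

## 4 A Worked Example

Take $K=K_0$ and $f=1_A$ with $A=\{z_1>-3/5,\ z_2>0\}$, so that the center of the window is on the JLC. By (2) below, the fitted gradient and Hessian are positive multiples of
$$G=\frac{64}{375}\begin{pmatrix}2\\7\end{pmatrix},\qquad H=\frac{64}{625}\begin{pmatrix}-2&1\\1&0\end{pmatrix}.$$
Since $\operatorname{tr}H<0$, the Laplacian puts the center on the high side. Since $G^THG>0$, the second derivative along the gradient puts it on the low side. The ratio $|\operatorname{tr}H|/|G|$, which is the exact distance to a straight step, equals $6/(5\sqrt{53})\approx0.165$ window radii. By Theorem 3.1, however, the only corner model with these coefficients is the true one.

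## 5 Conclusions

With the uniform or Epanechnikov kernel, local quadratic smoothing loses no information about an ideal corner. The distortion of corners comes from reducing the fit to a gradient magnitude and a Laplacian.

We have not proved Theorem 3.1 for $\gamma\notin\{0,1\}$. For those exponents the only missing step is positivity of the explicit function $\mathcal D$ in (6). The theorem cannot be extended to strips between parallel lines, because strips of a given direction have four parameters and only three free moments. Junctions of three or more regions are not covered, and we have not studied finite-sample performance.

## References

Baker, S., Nayar, S.K., and Murase, H. (1998), "Parametric feature detection," *International Journal of Computer Vision*, **27**, 27–50.

Ball, K. (1988), "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Mathematica*, **88**, 69–84.

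Berzins, V. (1984), "Accuracy of Laplacian edge detectors," *Computer Vision, Graphics, and Image Processing*, **27**, 195–210.

Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. (2014), *Geometry of Isotropic Convex Bodies*, American Mathematical Society: Providence.

Deriche, R., and Giraudon, G. (1993), "A computational approach for corner and vertex detection," *International Journal of Computer Vision*, **10**, 101–124.

Ghosal, S., and Mehrotra, R. (1993), "Orthogonal moment operators for subpixel edge detection," *Pattern Recognition*, **26**, 295–306.

Ghosal, S., and Mehrotra, R. (1997), "A moment-based unified approach to image feature detection," *IEEE Transactions on Image Processing*, **6**, 781–793.

Haralick, R.M. (1984), "Digital step edges from zero crossing of second directional derivatives," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **6**, 58–68.

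Hörrmann, J., and Kousholt, A. (2016), "Reconstruction of convex bodies from moments," arXiv:1605.06362.

Lasserre, J.B., and Putinar, M. (2015), "Algebraic-exponential data recovery from moments," *Discrete and Computational Geometry*, **54**, 993–1012.

Milanfar, P., Verghese, G.C., Karl, W.C., and Willsky, A.S. (1995), "Reconstructing polygons from moments with connections to array processing," *IEEE Transactions on Signal Processing*, **43**, 432–443.

Rosin, P.L. (1999), "Measuring corner properties," *Computer Vision and Image Understanding*, **73**, 291–307.

Sarkar, S., and Baichoo, S. (2026), "Junction geometry survives an unidentifiable blur," arXiv:2610.23912.

Sun, J., and Qiu, P. (2007), "Jump detection in regression surfaces using both first-order and second-order derivatives," *Journal of Computational and Graphical Statistics*, **16**, 289–311.

Verbeek, P.W., and van Vliet, L.J. (1994), "On the location error of curved edges in low-pass filtered 2-D and 3-D images," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **16**, 726–733.

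## Appendix

## A Two Lemmas

In Appendices A and B, let $K=K_\gamma$, $\nu=\gamma+1$ and $w(z)=(1-|z|^2)_+^\nu$. Define a vector $G$ and a symmetric matrix $H$ by
$$G(f)=-\int f\,\nabla w,\qquad H_{jk}(f)=-\int f\,\partial_k(z_jw).\tag{1}$$
Each weight in (1) is a quadratic times $K$, so $f$ may be replaced by its fitted quadratic $q$. Integration by parts gives $G=\nabla q(0)\int w$ and $H_{jk}=\partial_j\partial_kq\int z_1^2w$. Thus $(G,H)$ is equivalent to the five nonconstant coefficients. Equivalently, it records $\int q'fK$ for all quadratics $q'$ with $\int q'K=0$.

We now convert these moments to boundary integrals, a standard device in shape reconstruction (e.g., Lasserre and Putinar 2015). Let $A$ be a proper sector with vertex $V$, unit side directions $t_i$ and inner unit normals $n_i$. Put $C=t_1\cdot t_2=\cos\theta$ and $S=t_1\cdot n_2=t_2\cdot n_1=\sin\theta$. Let $\mu_i>0$ be the integral of $w$ along side $i$, and let $c_i=V+\rho_it_i\in B$ be the $w$-weighted centroid of that side. For $f=1_A$, the divergence theorem gives
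$$G=\mu_1n_1+\mu_2n_2,\qquad H=\mu_1c_1n_1^T+\mu_2c_2n_2^T,\qquad \operatorname{tr}H=V\cdot G.\tag{2}$$

In particular $G\cdot t_i>0$. Call $A$ *upright* if $G$ points along the positive $z_2$-axis; a rotation always achieves this. Both sides then point upward, with directions $(\xi_1,1)$ and $(\xi_2,1)$, where we take $\xi_1<\xi_2$. Write $V=(v,l)$, so that $l<1$, and put
$$m(\xi)=\int_0^\infty w(v+\xi Y,\ l+Y)\,dY.$$
Then $G=m(\xi_1)(1,-\xi_1)+m(\xi_2)(-1,\xi_2)$. So upright proper sectors are exactly those with $m(\xi_1)=m(\xi_2)>0$, and for them $|G|=(\xi_2-\xi_1)m(\xi_1)$. By the trace identity in (2), we can write
$$\frac H{|G|}=\begin{pmatrix}-k_1&k_2\\k_2&l+k_1\end{pmatrix}.$$
Applying this matrix to $(\xi_2,1)$ and $(\xi_1,1)$ yields
$$c_1=(k_2-k_1\xi_2,\ l+k_1+k_2\xi_2),\qquad c_2=(k_2-k_1\xi_1,\ l+k_1+k_2\xi_1).\tag{3}$$

**Lemma A.1** *(i) Every upright proper sector has $k_1>0$.*

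*(ii) For each $V$ with $l<1$, the set $\{m>0\}$ is an open interval, on which $m$ first strictly increases and then strictly decreases. It tends to zero at both ends.*

**Proof:** (i) We have $c_2-c_1=(\xi_2-\xi_1)(k_1,-k_2)$ and $\mu_2t_2-\mu_1t_1=(|G|,0)$. Since $C<1$,
$$|G|(\xi_2-\xi_1)k_1=(\rho_2t_2-\rho_1t_1)\cdot(\mu_2t_2-\mu_1t_1)>(\mu_1-\mu_2)(\rho_1-\rho_2).$$
It suffices to show that, for fixed $V$, both $\mu$ and $\rho$ are nonincreasing functions of $u=V\cdot t$.

Along a side, $w=(1-|V|^2-2u\varrho-\varrho^2)_+^\nu$ with $\varrho>0$, so the claim is clear for $\mu$. If $|V|\ge1$, then $\rho=-u$. If $|V|<1$ and $u<u'$, the ratio of the weight for $u'$ to that for $u$ is
$$\Big[1-\frac{2(u'-u)}{(1-|V|^2)/\varrho-2u-\varrho}\Big]_+^\nu.$$
This is nonincreasing in $\varrho$, so the centroid does not increase.

(ii) We use Ball's theorem (Ball 1988; Brazitikos *et al.* 2014, Section 2.5). It states that if $F$ is log-concave, $0<\int F<\infty$ and $F(0)>0$, then $e\mapsto1/\int_0^\infty F(\varrho e)\,d\varrho$ is convex. The function $w(V+\cdot)$ is a decreasing limit of such functions, obtained from the Lipschitz envelopes of $-\log w$. Hence $1/m$ is convex, with values in $(0,\infty]$.

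The function $m$ is continuous and at most $2(1+\xi^2)^{-1/2}$. It is analytic where it is positive, as one sees by rescaling the segment of integration to $[0,1]$. A convex analytic function that tends to infinity at both ends of an interval is strictly convex. □

**Lemma A.2** *Let $\gamma\in\{0,1\}$. Regard $(G,H)(\beta1_A)$ as a function of $\beta\neq0$ and of the two lines bounding a proper sector $A$. This map is $C^1$, and its derivative is injective.*

**Proof:** By scaling, take $\beta=1$ at the point considered. Dots denote derivatives along a tangent vector. For any quadratic $q$, the derivative of $\beta\int_AqK$ is
$$\dot\beta\int_AqK+\sum_{i=1,2}\int_{\text{side }i}\psi_i\,qK,\tag{4}$$
where the outward normal velocity $\psi_i$ is an affine function on side $i$. This expression is continuous in the parameters, so the map is $C^1$. Suppose that $\dot G=0$ and $\dot H=0$. We show that the tangent vector is zero.

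*Case 1: $|V|<1$.* Use affine coordinates $(x,y)$ in which $A$ is the positive quadrant and its sides leave $B$ at $(1,0)$ and $(0,1)$. If $e_1,e_2$ are the vectors from $V$ to these exit points, then $1-|z|^2=(1-|V|^2)\varphi$, where
$$\varphi=(1-x-y)(1+rx+sy)+\Delta xy,\qquad (r,s,\Delta)=\frac{(|e_1|^2,\ |e_2|^2,\ |e_1-e_2|^2)}{1-|V|^2}.$$
All three numbers are positive. Put $W=\varphi_+^\nu$ and $d=r-s$, and define
$$U(r)=\frac{\int_0^1(1-x)^\nu(1+rx)^\nu dx}{\int_0^1x(1-x)^\nu(1+rx)^\nu dx},\qquad \ell(r)=-\frac{rU'(r)}{U(r)}.$$
Consider the four functions
$$\partial_x(xW),\qquad \partial_y(yW),\qquad (U(r)x-1)\,\partial_yW,\qquad (U(s)y-1)\,\partial_xW.\tag{5}$$
Each is a quadratic times $K$, and each integrates to zero over the plane and over $A$. So (4) vanishes for each of them, and its first term is absent.

For a function $P$, define
$$I_1=\frac{\int_0^1P(x,0)\,dx}{\int_0^1W(x,0)\,dx},\qquad J_1=\frac{\int_0^1xP(x,0)\,dx}{\int_0^1xW(x,0)\,dx},$$
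and define $I_2,J_2$ likewise on the $y$-axis. It suffices to prove that the $4\times4$ matrix of the values $(I_1,J_1,I_2,J_2)$ on (5) is nonsingular. That gives $\psi_1=\psi_2=0$, and then $\dot\beta=0$ because $G\ne0$.

The first two rows are $(0,-1,1,1)$ and $(1,1,0,-1)$. For the third row, work on $y=0$, write $U=U(r)$ and $\ell=\ell(r)$, and set
$$\langle P\rangle=\int_0^1(Ux-1)P\,\nu\varphi^{\nu-1}dx\Big/\int_0^1\varphi^\nu dx.$$
The definition of $U$, its derivative in $r$, and integration by parts give
$$\langle\varphi\rangle=0,\qquad \langle x(1-x)\rangle=-\frac{U'}U,\qquad \langle x\varphi_x\rangle=-1,\qquad \langle\varphi_x\rangle=\frac1{\int_0^1\varphi^\nu}-U.$$
Since $\varphi=(1-x)+rx(1-x)$ and $\varphi_x=(r-1)(1-x)-(1+r)x$, the first three identities imply
$$\langle1-x\rangle=-\ell,\quad U\langle x^2\rangle=\frac{U-(r-1)U'}{1+r},\quad \langle x\rangle=\frac{1+2\ell}{1+r},\quad \langle\varphi_x\rangle=-1-(1+r)\ell.$$
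Also $\varphi_y=\varphi_x-d(1-x)+\Delta x$. The third row is therefore
$$I_1=\langle\varphi_y\rangle=-1-(1+s)\ell+\Delta\langle x\rangle,\qquad J_1=U\langle x\varphi_y\rangle=-U+dU'+\Delta U\langle x^2\rangle,$$
$$I_2=U(s)-1-(1+s)\ell(s),\qquad J_2=U(s).$$
The value of $I_2$ comes from comparing the two expressions for $\langle\varphi_x\rangle$, with $s$ in place of $r$.

The combinations $J_1+J_2$ and $I_1-I_2+J_2$ vanish on the first two rows. On the third row they equal, respectively,
$$F(r,s)=U(s)-U(r)+(r-s)U'(r)+\Delta\,\frac{U(r)-(r-1)U'(r)}{1+r},$$
$$E(r,s)=(1+s)\{\ell(s)-\ell(r)\}+\Delta\,\frac{1+2\ell(r)}{1+r}.$$
By symmetry, on the fourth row they equal $F(s,r)$ and $F(s,r)-E(s,r)$. The matrix is thus nonsingular whenever
$$\mathcal D=F(r,s)F(s,r)-F(r,s)E(s,r)-F(s,r)E(r,s)\tag{6}$$
is nonzero.

For $\gamma=0$ we have $U(r)=2(r+3)/(r+2)$. Substituting in (6) and expanding gives
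$$\mathcal D=\frac{6\big[d^4+4(r+s+4)d^2\Delta+\{(r+3)(r+5)+(s+3)(s+5)\}\Delta^2\big]}{(r+2)^2(s+2)^2(r+3)(s+3)}>0.$$

For $\gamma=1$ we have $U=2N_1/N_2$, where $N_1(r)=r^2+5r+10$ and $N_2(r)=r^2+4r+5$. Substitution gives
$$\mathcal D=\frac{40\,(d^4P_0+d^2\Delta P_1+\Delta^2P_2)}{N_1(r)N_1(s)N_2(r)^2N_2(s)^2},$$
where, with $a=r+s$ and $b=rs$,
$$\begin{aligned}
P_0={}&(a+3)b^2+10(a^2+7a+13)b+15a^3+135a^2+385a+325,\\
P_1={}&b(a^2-b)(3b+7a+45)+(18a^3+165a^2+750a+1175)b\\
&+30a^4+345a^3+1615a^2+3525a+2625,\\
P_2={}&(r^3+9r^2+35r+35)N_1(r)(s^2+5s+5)\\
&+(s^3+9s^2+35s+35)N_1(s)(r^2+5r+5).
\end{aligned}$$
Since $a^2>b$, all three are positive, and again $\mathcal D>0$.

*Case 2: $|V|\ge1$.* Each side now contains a whole chord $\{z\cdot n_i=p_i\}\cap B$. Hence $c_i=p_in_i$, $\rho_i=-V\cdot t_i>0$, and $\mu_i$ is a constant multiple of $y_i^\kappa$, where
$$\kappa=\nu+\tfrac12,\qquad y_i=1-p_i^2=\rho_i^2-(|V|^2-1).$$
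With $a_i=\beta\mu_i$, we have $G=\sum a_in_i$ and $H=\sum a_ip_in_in_i^T$. By continuity of the derivative, these formulas may be differentiated also when $|V|=1$.

Write $a_i\dot n_i=\omega_it_i$. The equations $t_1^T\dot Ht_2=0$, $t_2\cdot\dot G=0$ and $t_2^T\dot Ht_2=0$ read
$$p_1\omega_1+p_2\omega_2=0,\qquad S\dot a_1+C\omega_1+\omega_2=0,\qquad S(\dot a_1p_1+a_1\dot p_1)+2Cp_1\omega_1=0.$$
As $V\neq0$, the first gives $(\omega_1,\omega_2)=\epsilon(p_2,-p_1)$ for some $\epsilon$. Using $Sp_1=C\rho_1-\rho_2$ and $Sp_2=C\rho_2-\rho_1$, we obtain
$$S\dot a_1=\epsilon(p_1-Cp_2),\qquad a_1\dot p_1=\epsilon p_1\rho_2.$$
Put $\Lambda_i=2\kappa/y_i$. Differentiating $a_1=\beta\mu_1$ gives $\mu_1\dot\beta=\dot a_1+\Lambda_1p_1a_1\dot p_1$. Therefore
$$S^2\mu_1\dot\beta=\epsilon X_1,\qquad X_1=2C\rho_1-(1+C^2)\rho_2+\Lambda_1\rho_2(\rho_2-C\rho_1)^2.$$
Exchanging the indices gives $S^2\mu_2\dot\beta=-\epsilon X_2$, with $X_2$ defined symmetrically. If $\mu_2X_1+\mu_1X_2>0$, then $\epsilon=0$ and the whole tangent vector vanishes.

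To prove this inequality, assume that $\delta=\rho_2-\rho_1\ge0$, so that $\mu_2\ge\mu_1$ and $\Lambda_1\ge\Lambda_2$. With $\chi=1-C>0$,
$$\begin{aligned}
\mu_2X_1+\mu_1X_2={}&\chi^2\{\mu_2\rho_2(\Lambda_1\rho_1^2-1)+\mu_1\rho_1(\Lambda_2\rho_2^2-1)\}\\
&+2\chi\delta\{\mu_2-\mu_1+\rho_1\rho_2(\mu_2\Lambda_1-\mu_1\Lambda_2)\}\\
&+\delta\{\delta(\mu_2\Lambda_1\rho_2+\mu_1\Lambda_2\rho_1)-2(\mu_2-\mu_1)\}.
\end{aligned}$$
The first line is positive because $\Lambda_i\rho_i^2\ge2\kappa>1$. The second is nonnegative. For the third, let $u=y_2/y_1\ge1$. Then
$$\begin{aligned}
\delta(\mu_2\Lambda_1\rho_2+\mu_1\Lambda_2\rho_1)&\ge\tfrac12(y_2-y_1)(\mu_2\Lambda_1+\mu_1\Lambda_2)\\
&=\kappa\mu_1(u^{1/2}-u^{-1/2})(u^{\kappa+1/2}+u^{-1/2})\\
&\ge\kappa\mu_1(u^\kappa+1)\log u\ \ge\ 2\mu_1(u^\kappa-1)=2(\mu_2-\mu_1).
\end{aligned}$$
The last inequality compares the arithmetic and logarithmic means of $u^\kappa$ and $1$. So the third line is nonnegative too. □

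## B Proof of Theorem 3.1

*Step 1: Reduction to upright sectors.* For a straight step $\alpha+\beta1\{z\cdot n>p\}$ with $\beta>0$, we have $G=\beta\mu n$ and $H=\beta\mu p\,nn^T$, where $\mu>0$ depends only on $p$. These determine $n$, $p$ and $\beta$.

A corner model is constant exactly when $G=0$. Otherwise, let $\tau$ be a unit vector perpendicular to $G$. Then $\tau^TH\tau$ is zero for a straight step, and by Lemma A.1(i) it has the sign of $-\beta$ for a proper corner. So the coefficients determine the type of the model and, for a proper corner, the sign of $\beta$.

Once $A$ is known, $|G|$ gives $|\beta|$ and $\int fK$ gives $\alpha$. It remains to show that $(l,k_1,k_2)$ determines an upright proper sector.

*Step 2: Global parameters.* Fix $l<1$. For $v\in\mathbb R$ and $\lambda\in(0,1]$, let $\xi_1\le\xi_2$ be the solutions of $m(\xi)=\lambda\max m$. By Lemma A.1(ii), they are well defined and depend continuously on $(l,v,\lambda)$. The pairs $(v,\lambda)$ with $\lambda<1$ parametrize all upright proper sectors whose vertex has height $l$.

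Put $\Phi(v,\lambda)=(k_1,k_2)$. By Lemma A.2, the map $(l,v,\lambda)\mapsto(l,\Phi)$ is locally injective for $\lambda<1$, and hence open. The set of values with two preimages is therefore open. So we may assume that $l\ne-1$, and may ignore a nowhere dense set of values of $\Phi$.

We extend $\Phi$ continuously to the closed rectangle $[-\infty,\infty]\times[0,1]$ and examine its boundary.

*Step 3: The ends $v=\pm\infty$.* Let $Y_1=k_1+k_2\xi_2$ and $Y_2=k_1+k_2\xi_1$. By (3), these are the heights of the centroids above $V$. Thus $0<Y_i\le1+|l|$ and $c_i=V+Y_i(\xi_i,1)$. Comparing this with (3) gives
$$Y_1Y_2=k_1^2+k_2^2-k_2v,\qquad (k_1^2+k_2^2)(1+\xi_i^2)=|c_{3-i}-(0,l)|^2\le(1+|l|)^2.\tag{7}$$
Since $c_i\in B$, we have $|\xi_i|\ge(|v|-1)/Y_i$. For $|v|>1$ it follows that
$$k_1^2+k_2^2\le\frac{(1+|l|)^2\min(Y_1,Y_2)^2}{(|v|-1)^2}.$$
Hence $\Phi\to0$ as $|v|\to\infty$, uniformly in $\lambda$. Moreover, the first identity in (7) gives $k_2v<0$ whenever $|v|>2+|l|$.

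*Step 4: The edge $\lambda=1$.* The measure $1_A\,dz/(\xi_2-\xi_1)$ is the average, over $\xi\in[\xi_1,\xi_2]$, of the measures $Y\,dY$ on the rays $V+Y(\xi,1)$. Also $|G|/(\xi_2-\xi_1)=m(\xi_1)>0$. So $\Phi$ extends continuously to $\lambda=1$, where it is computed from such a measure on a single ray. The conclusions of Step 3 persist there, with $Y_1=Y_2>0$. In particular $\Phi(v,1)\ne0$.

The map $v\mapsto\Phi(v,1)$ is injective. To see this, suppose that $v$ and $v'$ give the same value. Let $\zeta,\zeta'$ be the two ray measures, scaled so that $|G|=1$ and multiplied by $K$. They agree on all quadratics with $\int qK=0$. So there is a constant $c$ with
$$\int q\,d\zeta-\int q\,d\zeta'=c\int qK\quad\text{for all quadratics }q.$$
Taking $q$ to be the squared distance to the line of the first ray gives $c\le0$. The second line gives $c\ge0$. Thus $c=0$, and the two lines coincide. This line is not horizontal, so $v=v'$.

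Replacing $v$ by $-v$ changes the sign of $k_2$ and preserves $k_1$. By injectivity, $k_2\ne0$ for $v\ne0$, so $k_2v<0$ for all $v\neq0$ by Step 3 and continuity. At $v=0$ we have $k_1=Y_1>0$. Therefore, as $v$ increases, $\Phi(v,1)$ leaves the origin through the upper half-plane, crosses the positive $k_1$-axis, and returns through the lower half-plane. It traces a clockwise Jordan curve.

*Step 5: The edge $\lambda=0$.* Suppose first that $|l|<1$. For $v\ge0$ and large $\Xi$, the ray with direction $(-\Xi,1)$ passes through $(0,l+v/\Xi)\in B$. The case $v\le0$ is symmetric. Hence $\max_i|\xi_i|\to\infty$ as $\lambda\to0$, locally uniformly in $v$. By (7), $\Phi$ extends by zero on this edge.

Suppose next that $l<-1$. As $\lambda\to0$, the sides tend to the two tangents from $V$ to the circle, and $c_1,c_2$ tend to the points of tangency, locally uniformly in $v$. The formula $(k_1,-k_2)=(c_2-c_1)/(\xi_2-\xi_1)$ gives a continuous, nonzero extension. The chord joining the points of tangency is perpendicular to $V$, so $k_1v=k_2l$. Together with Lemma A.1(i), this gives $k_1>0$ and $k_2/k_1=v/l$. So $v\mapsto\Phi(v,0)$ is also a clockwise Jordan curve.

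*Step 6: Counting preimages.* Take a value outside the image of the boundary, which is nowhere dense. Each of the loops $\Phi(\cdot,0)$ and $\Phi(\cdot,1)$ winds around it $0$ or $-1$ times. The degree of $\Phi$ at this value is, up to sign, the difference of these two numbers. So it is at most one in absolute value.

On the connected open rectangle, $\Phi$ is a local homeomorphism. Its local degrees are therefore all $+1$ or all $-1$. Hence the value has at most one preimage, which completes the proof. □

## C Proof of Theorem 3.2

We regard the coefficients of $f$ as the linear functional $q\mapsto\int qfK$ on quadratics. Let $k$ be the marginal density of $z_1$ under $K$, and fix $p\in(-1,1)$.

*(i)* Consider the steps $\alpha+\beta1\{z_1\cos\phi+z_2\sin\phi>p'\}$ near $\vartheta_0=(\alpha,\beta,\phi,p')=(0,1,0,p)$. Their coefficients are $C^1$ in the parameters. The four partial derivatives at $\vartheta_0$ are the functionals
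$$T_1q=\int qK,\quad T_2q=\int_{z_1>p}qK,\quad T_3q=\int z_2\,(qK)(p,z_2)\,dz_2,\quad T_4q=-\int(qK)(p,z_2)\,dz_2.$$
A quadratic in $z_1$ alone that is annihilated by $T_1,T_2,T_4$ has three zeros, and so vanishes. It follows that the $T_j$ are linearly independent, and that their common null space is spanned by
$$Q_1=(z_1-p)z_2\qquad\text{and}\qquad Q_2=z_2^2-q_p(z_1),$$
for a unique polynomial $q_p$ of degree at most two. From $T_4Q_2=0$ we get $q_p(p)<1-p^2$. For $t\in(-1,1)\setminus\{p\}$, put $u_t=(t,\sqrt{1-t^2})$ and
$$\psi(t)=\frac{Q_2(u_t)}{Q_1(u_t)}=\frac{1-t^2-q_p(t)}{(t-p)\sqrt{1-t^2}}.$$
Then $\psi(t)\to\pm\infty$ as $t\to p\pm$.

Suppose that $q_p(1)\ne0$ or $q_p(-1)\ne0$. Then $|\psi|$ also tends to infinity at that endpoint. Since $\psi$ has finitely many critical points, there are $t\ne t'$ with $\psi(t)=\psi(t')\neq0$ and $\psi'(t)\psi'(t')\ne0$. We use them to construct two corner models with the same coefficients.

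For $y\in\mathbb R^4$, $e>0$ and small $\delta$, start from the step with parameters $\vartheta_0+\delta y$. Switch its level on the circular cap centered at $u_t$ that has $K$-mass $\delta e$. The chord of this cap is not parallel to the step, so the result is a corner model.

Let $\Psi_\delta(y,e,t)$ be the resulting change in the coefficients from $\vartheta_0$, divided by $\delta$. This map is continuous. As $\delta\to0$, it converges locally uniformly to
$$\Psi_0(y,e,t):\ q\mapsto\sum_jy_jT_jq+\operatorname{sign}(p-t)\,e\,q(u_t).$$
We have
$$(\Psi_0Q_1,\ \Psi_0Q_2)=-e\,|t-p|\sqrt{1-t^2}\ (1,\ \psi(t)).$$
Hence $\Psi_0$ is a local diffeomorphism wherever $\psi'\ne0$. We can also choose $e,e'>0$ and $y,y'$ so that $\Psi_0(y,e,t)=\Psi_0(y',e',t')$. By stability of the Brouwer degree, for small $\delta$ the map $\Psi_\delta$ takes this value near each of the two points. The two corresponding models have different caps and equal coefficients.

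Injectivity therefore forces $q_p(z_1)=c_p(1-z_1^2)$ for every $p$. The condition $T_1Q_2=0$ shows that $c_p=c>0$ does not depend on $p$. The condition $T_4Q_2=0$ becomes
$$\int z_2^2K(p,z_2)\,dz_2=c(1-p^2)k(p).$$
By radial symmetry, the integral of $z_2K$ over $\{z_1\cos\phi+z_2\sin\phi>p\}$ equals $I(p)\sin\phi$, where $I(p)=\int_p^1tk(t)\,dt$. Differentiating at $\phi=0$ shows that the left side of the last display is $I(p)$.

Thus $I'=-pI/\{c(1-p^2)\}$, and $k(p)$ is proportional to $(1-p^2)^{1/(2c)-1}$. Since $K$ is bounded, the exponent is at least $1/2$; call it $\gamma+1/2$. Then $k$ is the marginal of $K_\gamma$. A radial density is determined by its marginal, so $K=K_\gamma$.

*(ii)* Take $p=0$ and put $\sigma^2=\int z_1^2K$. The polynomial $q_0$ is even, and $q_0(1)=0$ would require
$$\frac{\int z_2^2K(0,z_2)\,dz_2}{\int K(0,z_2)\,dz_2}=\frac{\int z_2^2K}{\int(1-z_1^2)K}.\tag{8}$$
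The present kernel is proportional to $\sum_{j\ge1}(1-|z|^2)^j/(2^jj!)$. For the $j$th term, both sides of (8) equal $1/(2j+3)$, and the right denominator divided by the left one is $\int_{-1}^1(1-t^2)^{j+3/2}dt$. Both sequences are strictly decreasing. By Chebyshev's sum inequality, the right side of (8) is strictly larger for the mixture. So $q_0(1)\ne0$, and the construction above applies with $t$ near $0$ and $t'$ near $1$.

The quadratic $Q_3=z_1^2-\sigma^2$ is annihilated by $T_1,T_2,T_3$. Hence
$$\Psi_0Q_3=\sigma^2k(0)\,y_4+\frac{t^2-\sigma^2}{1-t^2-q_0(t)}\,\Psi_0Q_2.$$
The condition $T_1Q_2=0$ gives $q_0(\sigma)=\sigma^2$, so the denominator equals $1-2\sigma^2>0$ at $t=\sigma$. The fraction is therefore a one-to-one function of $t^2$. Since $\Psi_0Q_2\neq0$, it follows that $y_4\ne y_4'$.

Adding one vector to both $y$ and $y'$, we can make $y_4$ and $y_4'$ have opposite signs. For small $\delta$, the origin then lies on opposite sides of the jump in the two models. □

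## D Proof of Theorem 3.3

*Noise.* Each coordinate of $\widehat\Theta-E\widehat\Theta$ is a weighted sum of the errors, with sum of squared weights $O((nh)^{-2})$. By (C2), (C3), a union bound and the Borel–Cantelli lemma, it tends to zero uniformly over the design points, almost surely. We work on this event.

*Limits of windows.* By (C1), every sequence $\mathbf x_n\in[h,1-h]^2$ has a subsequence along which $g(\mathbf x_n+h\,\cdot)$ converges on $B$ in one of two ways.

- The limit $f$ is constant, and $\operatorname{dist}(\mathbf x_n,\Gamma)/h\to\infty$.
- The limit is $f=\alpha+\beta1_A$. The convergence is locally uniform in the plane off $\partial A$, and $(\Gamma-\mathbf x_n)/h$ converges locally to $\partial A$. Here $|\beta|\ge\min_\Gamma|g_1|>0$. Since there are finitely many corners and no cusps, the angle of $A$ is at least some $\theta_0>0$ depending only on $\Gamma$.

When the $\mathbf x_n$ are design points, convergence of Riemann sums gives $\widehat\Theta(\mathbf x_n)\to\Theta(f)$. The same limit holds at their neighbors, because $nh\to\infty$.

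*(i)* If $0\in\partial A$, then $\partial A$ contains a radius of $B$. Projecting (2) on the bisector of $A$ gives
$$|G(f)|\ge|\beta|\sin(\theta_0/2)\int_0^1w(t,0)\,dt,$$
and the same bound holds for a half-plane. Choose $\eta_0$ so small that all the limits above belong to $\mathcal F_{\eta_0}$, and that $|G(f)|/\int w>2\eta_0$ whenever $0\in\partial A$.

Let $\widehat f_n$ be the fitted model at $\mathbf x_n$. Since $f\in\mathcal F_\eta$, we have $\Theta(\widehat f_n)\to\Theta(f)$. Compactness and Theorem 3.1 give $\widehat f_n\to f$ in $L^1(B)$. Suppose that $f$ is nonconstant on $B$ and $0\notin\partial A$. Passing to convergent subsequences of the parameters in Section 2.1 shows that $\widehat f_n(0)\to f(0)$. Consequently:

$(*)$ For all large $n$, the value of $D$ at $\mathbf x_n$, if nonzero, is $1$ when the origin is on the low side of $f$, and $-1$ when it is on the high side.

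Fix a small $\epsilon>0$. Suppose that, for infinitely many $n$, some $\mathbf x_n\in\widehat\Gamma_n$ is at distance at least $\epsilon h$ from $\Gamma$, and take a limit $f$. The threshold on $hM$ is exceeded in the block of $\mathbf x_n$, so $f$ is nonconstant on $B$. Also $0\notin\partial A$. By $(*)$, the nonzero values in the block eventually agree. This contradicts $\mathbf x_n\in\widehat\Gamma_n$.

Conversely, take any $\mathbf x_n\in\Gamma$, and a limit $f$, for which $0\in\partial A$. By continuity of $G$ under translation, if $\epsilon$ is small then $D\ne0$ at all design points within $2\epsilon h$ of $\mathbf x_n$, for large $n$. Choose $z_+\in A$ and $z_-\notin\overline A$ with $|z_\pm|<\epsilon$. By $(*)$, the design points nearest to $\mathbf x_n+hz_\pm$ have opposite signs.

A lattice path joining them within $2\epsilon h$ of $\mathbf x_n$ contains two adjacent points of opposite sign, and these belong to $\widehat\Gamma_n$. Since the sequence $\mathbf x_n$ and the small number $\epsilon$ were arbitrary, (i) follows.

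*(ii)* Take $\mathbf x_n\in\Gamma$ on one branch of a corner, at distance $h/2$ from it. The limit $f=\alpha+\beta1_A$ has $\theta<\pi$, and the origin lies on a side of $A$ at distance $1/2$ from the vertex.

By convexity, the fraction of the circle $|z|=\varrho$ lying in $A$ is nonincreasing in $\varrho$. It equals $1/2$ for small $\varrho$, and is less than $1/2$ for $\varrho>1/2$. So $1_A$ and $|z|^2$ have strictly negative covariance under $K$.

The Laplacian of the fitted quadratic is a positive multiple of $\beta$ times this covariance. It is therefore nonzero, and it keeps its sign under translations of $f$ by at most some $2c>0$. For large $n$, the estimate $L$ has one sign at all design points within $2ch$ of $\mathbf x_n$. Thus $\widetilde\Gamma_n$ has no point within $ch$ of $\mathbf x_n$. □
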